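# How Much Measured Robustness Can Resampling Add? Sharp Bounds for Random Projection Filters with Affine Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Projection Filters (RPF) defend a convolutional network by redrawing some Gaussian filters between attack and inference. We determine how much this can enlarge the measured $\ell_\infty$ robust radius when the RPF layer is followed by an affine head. Suppose the layer has $p$ random weights, and the attacker exactly maximizes the margin loss of the logits averaged over $k$ draws. We compare with the same network with its random filters set to zero. For a fixed filter size, a fixed number $C$ of classes and a sufficiently small fixed error level, the largest possible gain is $\Theta((1+p/k)^{(2C-3)/4})$, however large the image. We also find the leading constant as the error level tends to zero, provided there are enough filters. For two classes, the fourth-root law holds at every error level below $3/8$. The largest gain is attained on data where no classifier is truly more robust than the deterministic network.

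## 1. Introduction

Randomization is a popular defense against adversarial examples, because a perturbation computed for one draw of a network may fail on the next. Dong and Xu [7] implement this idea with Random Projection Filters (RPF). Some filters of a convolutional layer are Gaussian, the attacker optimizes against one draw, and an independent draw classifies the result. The same arrangement defines their training objective [7, Eq. 10].

Their theorem concerns the preservation of inner products under a single draw. It does not quantify the benefit of drawing again. Stochastic gradients are known to inflate robustness measurements, and the usual remedy is to average several draws, called Expectation over Transformation (EOT) [1]. To our knowledge, the largest benefit that a given number of random weights can produce has not been determined, even for linear classifiers.

There is a reason to expect a limit. Gradient noise steers the attacker away from the harmful direction, but it also steers the attacker toward inputs on which the output is noisy. An RPF layer shares a few random weights across the whole image, so this output noise cannot be spread over many independent variables. Weak noise exposes the gradient, while strong noise causes errors under the new draw.

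In this paper, we solve this trade-off for RPF layers with affine heads and attackers that maximize the sampled margin loss. We prove an upper bound for all choices of the trained weights, and we construct RPF networks that attain it. With $p$ random weights and $k\le p$ attack draws, the gain at a small fixed error level has order $(p/k)^{1/4}$ for two classes. Every additional class multiplies it by order $(p/k)^{1/2}$, because the class can act as a decoy. We also locate the number of draws at which the gain disappears. Our upper bounds do not cover the deep nonlinear heads used in the experiments of [7]. For ReLU heads and one attack draw, our construction shows that no bound in terms of $p$ and the error level alone exists.

## 2. Related Work

### 2.1. Adversarial Attacks

The sign of the gradient is the optimal $\ell_\infty$ attack on a binary linear classifier [11]. With more classes, one can attack each competing class and keep the best result [12], which maximizes the margin loss of [3]. Athalye *et al*. [1] used EOT against stochastic defenses. Dbouk and Shanbhag [6] proved that projected gradient descent on the expected loss can miss adversarial examples of a finite ensemble of linear classifiers. We study Gaussian weights and finitely many draws, and determine the largest size of the resulting measurement error.

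### 2.2. Adversarial Defense

The closest work is by Däubener and Fischer [5]. For linear classifiers, they characterize when an attack on a given draw transfers to another given draw. They describe the probability of this event as hard to derive, and argue that larger gradient variance improves robustness. We bound this probability over all Gaussian covariances and find the best variance. Gao *et al*. [10] prove a trade-off between robustness and invariance in a one-dimensional model of stochastic preprocessing. Ma *et al*. [13] train the parameters of the weight noise. None of these works gives a matching upper bound and construction for the gain from resampling. Randomized smoothing [4] is different in kind, since it certifies against every perturbation.

### 2.3. Random Projection

Nachum *et al*. [14] proved Johnson–Lindenstrauss results for random convolutions, and Dong and Xu [7] considered layers that mix random and trained filters. Fawzi *et al*. [8] showed that a fixed linear classifier tolerates random noise better than adversarial noise, by the square root of the dimension. Our factor per decoy class has a similar origin. Our construction also uses the classical fact that a tall Gaussian matrix embeds $\ell_2$ almost isometrically into $\ell_1$ [9].

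## 3. Methodology

### 3.1. Preliminaries

**Random Projection Filters** Inputs lie in $\mathbb R^{n\times n\times d}$, without clipping. As in [7], the layer has $N_r$ filters of size $r\times r\times d$ with independent $\mathcal N(0,1/r^2)$ entries, and at least one trained filter. Multiplying the random entries by $r$ gives a *seed*

$$g\sim\mathcal N(0,I_p),\qquad p=N_rr^2d.$$

An *affine head* computes $C\ge2$ logits $f_c(x;g)$ as affine functions of the layer output. Fix an input $x$ with label $y$. For each competitor $c\ne y$, the gap $f_c-f_y$ at $x+\delta$ then has the form

$$h_c(\delta;g)=-m_c+\langle b_c,g\rangle+\langle w_c+B_cg,\delta\rangle. \tag{1}$$

A prediction is an error if $\max_c h_c\ge0$.

**Attack and Inference** The attacker averages the logits over $k$ independent seeds. This equals evaluation at the mean seed $\bar g\sim\mathcal N(0,I_p/k)$. The attacker chooses

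$$\delta_\epsilon\in\operatorname*{arg\,max}_{\|\delta\|_\infty\le\epsilon}\ \max_{c\ne y}h_c(\delta;\bar g), \tag{2}$$

with any measurable rule for ties. Let $\mathrm{err}(\epsilon)$ be the probability that a fresh seed misclassifies $x+\delta_\epsilon$. For $k=1$, this is the scheme of [7, Eq. 10] with the margin loss. For two classes, cross-entropy has the same maximizers, and Eq. 2 is the fast gradient sign method.

**Resampling Gain** For an error level $\eta\in(0,1/2)$, define

$$R=\inf\{\epsilon\ge0:\mathrm{err}(\epsilon)>\eta\},\qquad \rho=\inf\{\|\delta\|_\infty:\max_c h_c(\delta;0)\ge0\}.$$

Thus $R$ is the measured robust radius, and $\rho$ is the true radius after the random filters are set to zero. We assume $0<\rho<\infty$ and call $R/\rho$ the *gain*. A network that ignores its random filters has gain 1.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $q(a)=2\Phi(a)-1$. Put

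$$z=z_\eta=\Phi^{-1}(1-\eta),\qquad \Lambda=\max\Big\{1,\frac{\sqrt{p/k}}{z}\Big\},\qquad \frac1{\Psi(L)}=\inf_{a>0}\Big[q(a)+\frac{2\varphi(a)}{aL}\Big]\quad(L\ge1). \tag{3}$$

The bracket has derivative $2\varphi(a)[1-(1+a^{-2})/L]$. Hence $\Psi(1)=1$, and for $L>1$ the minimizer is $a=(L-1)^{-1/2}$. It follows that $\Psi(L)\sim\sqrt{\pi L/8}$ as $L\to\infty$. Also, $\Psi$ is nondecreasing and $\Psi(tL)\le t\Psi(L)$ for $t\ge1$.

### 3.2. Limits of Resampling

We first bound the gain over all trained filters, affine heads and resolutions.

**Theorem 1.** *For every $C\ge2$ and $\gamma>0$ there is $\eta_0=\eta_0(C,\gamma)>0$ such that, for $\eta\le\eta_0$ and all $k$, every RPF network with an affine head satisfies*

$$R\le(1+\gamma)\,\Psi(\Lambda)\,\Lambda^{C-2}\rho.$$

In Eq. 3, $a$ is the signal-to-noise ratio of a coordinate of the sampled gradient. The term $q(a)$ measures how much of the harmful direction the attacker recovers. The other term measures the noise that the attack causes at inference. The main difficulty in the proof is that weight sharing can correlate the coordinates strongly, so averages need not describe typical draws.

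For two classes, the order of the bound holds at much larger error levels.

**Theorem 2.** *For every $\eta\in(0,3/8)$ there is $K_\eta$ such that, for all $k$, every two-class RPF network with an affine head satisfies*

$$R\le K_\eta(1+p/k)^{1/4}\rho.$$

Both proofs use only Eq. 1. They therefore cover all linear classifiers whose coefficients are jointly Gaussian with covariance of rank at most $p$. All proofs are in the supplementary material below.

### 3.3. Networks that Attain the Limit

**Theorem 3.** *Fix $r,d$ and $\gamma\in(0,1/5)$. There is $K=K(r,d,\gamma)$ with the following property. Let $\eta\le1/4$, $N_r\ge K\log(1/\eta)$, $C\ge2$, $k\ge1$ and $\rho>0$. There is an RPF network with an affine head and $n^2\le KCN_r$, and there are two constant images with different labels at distance $2\rho$, such that at both images the clean error is zero, the deterministic radius is $\rho$, and*

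$$R\ge(1-4\gamma)^{C-1}\,\Psi(\Lambda)\,\Lambda^{C-2}\rho.$$

An attacker with budget $\rho$ can move both images to their midpoint. Every classifier, randomized or not, then has average error at least $1/2$. The gain in Theorem 3 is thus entirely an effect of the measurement.

Let $\Gamma$ be the supremum of the gain over resolutions, trained filters, affine heads and labeled inputs. Fix $r,d,C$. Theorems 1 and 3 give, uniformly in $k$,

$$\Gamma=(1+o(1))\,\Psi(\Lambda)\Lambda^{C-2}\qquad\text{as }\eta\to0\text{ and }\frac{N_r}{\log(1/\eta)}\to\infty.$$

If also $\Lambda\to\infty$, this becomes

$$\boxed{\ \Gamma=\Big(\sqrt{\tfrac\pi8}+o(1)\Big)\Big(\frac{p}{kz^2}\Big)^{(2C-3)/4}.\ }$$

For sufficiently small fixed $\eta$, we get $\Gamma=\Theta((1+p/k)^{(2C-3)/4})$. For $C=2$, Theorem 2 and the monotonicity of $R$ in $\eta$ extend this to every fixed $\eta<3/8$.

### 3.4. Attacking with Enough Draws

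Once $k$ is large enough, the number of classes and the dependence on the input stop mattering.

**Theorem 4.** *Suppose that the logits are continuous in the input and affine in the seed. Then $\mathrm{err}(\epsilon)\ge\frac12\Phi(-\sqrt{p/k})$ for all $\epsilon\ge\rho$. In particular, $R\le\rho$ if $\eta<1/4$ and $k>p/z_{2\eta}^2$.*

This permits any continuous deterministic network before the RPF layer. The threshold is asymptotically sharp. If $k\le(1-5\gamma)^2p/z_\eta^2$ and $N_r\ge K\log(1/\eta)$, Theorem 3 gives gains exponential in $C$, and $z_{2\eta}/z_\eta\to1$ as $\eta\to0$.

## 4. Consequences for Design and Evaluation

**Number of Random Filters** With two classes and an affine head, doubling the largest gain asymptotically takes sixteen times as many random filters. An image with $O(N_r)$ pixels already attains the limit.

**Weight Norm** The construction uses one trained filter, whose scale can be moved into the head. The penalty on trained filters in [7, Eq. 8] can therefore be made arbitrarily small without changing the gain.

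**Nonlinear Heads** Take $k=1$ and merge all competitors of the first image in Theorem 3 into one logit, their maximum. This is a two-class head with $O(C)$ ReLU units, and $R$ and $\rho$ at that image are unchanged. For fixed $\eta\le1/4$ and any sufficiently large fixed $N_r$, the gain is unbounded as the head and the image grow.

**Choice of Target** Suppose that the attacker picks a uniformly random competitor and maximizes only its gap. The competitor that determines $\rho$ is picked with probability $1/(C-1)$. For affine heads and $\eta<3/(8(C-1))$, Theorem 2 then bounds the gain by $O_{\eta,C}((1+p/k)^{1/4})$. For $C\ge3$, a random target is thus polynomially better in the worst case than exact maximization of the sampled loss.

## 5. Conclusion

For RPF layers with affine heads, we determined the largest gain from resampling at small error levels, and the number of attack draws that removes it. The largest gain can occur with no increase in true robustness. We have not optimized $\eta_0$ or $K_\eta$, and we do not analyze iterative attacks that redraw the filters at every step. Our results do not decide how much of the gain measured on ResNets in [7] is real.

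## Supplementary Material

Unmarked norms are Euclidean or operator norms. We use $\frac12\min(a,1)\le q(a)\le a$, and the standard concentration bounds for Gaussian norms and sub-Gaussian averages [15]. We also use Gaussian isoperimetry [2]: the open $t$-neighborhood of a set of Gaussian measure $\Phi(u)$ has measure at least $\Phi(u+t)$.

### A. The Sign of a Gaussian Gradient

Fix a vector $w$ and a matrix $B$. For a standard Gaussian vector $g$, put

$$v=\operatorname{sign}(w+Bg),\qquad S=\langle w,v\rangle,\qquad V=B^\top v,\qquad T=\langle V,g\rangle.$$

Then $S+T=\|w+Bg\|_1$ is convex in $g$, with subgradient $V$.

By flipping coordinates, assume $w_i\ge0$. Write row $i$ of $B$ as $s_iu_i$, with $s_i\ge0$ and $\|u_i\|=1$. Discard coordinates with $w_i=s_i=0$, and set $a_i=w_i/s_i\in[0,\infty]$. One-dimensional integration gives

$$\mathbb Ev_i=q(a_i),\qquad \mathbb E[v_ig]=2\varphi(a_i)u_i. \tag{4}$$

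**Lemma 1.** *For $t>0$, $\mathbb P(S<-t\|V\|)\le\Phi(-t)$.*

*Proof.* Call the event $E$, and take $g,g'\in E$, using primes for the quantities at $g'$. Both $\langle w+Bg,v+v'\rangle$ and $\langle w+Bg',v+v'\rangle$ are nonnegative. Adding them gives

$$\langle g+g',V+V'\rangle\ge-2(S+S')>2t(\|V\|+\|V'\|).$$

Thus $\|g+g'\|>2t$. The $t$-neighborhoods of $E$ and $-E$ are therefore disjoint. They have equal measure, so each has measure at most $1/2$. Isoperimetry gives the claim. ∎

The next lemma is a standard use of Hermite expansions.

**Lemma 2.** *For unit vectors $u_i$, weights $t_i>0$ and square-integrable variables $X_i=F_i(\langle u_i,g\rangle)$,*

$$\operatorname{Var}\sum_iX_i\le\Big\|\sum_it_iu_iu_i^\top\Big\|\sum_i\frac{\operatorname{Var}X_i}{t_i}.$$

*Proof.* Let $\lambda$ be the norm on the right, and let $Q_j$ have entries $\sqrt{t_it_l}\langle u_i,u_l\rangle^j$. Then $Q_1\preceq\lambda I$. Multiplying $\lambda I-Q_1$ entrywise by the correlation matrix $(\langle u_i,u_l\rangle^{j-1})$ gives $Q_j\preceq\lambda I$, by the Schur product theorem. Let $\alpha_j$ list the degree-$j$ orthonormal Hermite coefficients of the functions $F_i/\sqrt{t_i}$. The variance equals $\sum_{j\ge1}\alpha_j^\top Q_j\alpha_j\le\lambda\sum_{j\ge1}\|\alpha_j\|^2$. ∎

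The next lemma supplies the sharp constant.

**Lemma 3.** *For every $\gamma\in(0,1)$ there is $\kappa>0$ with the following property. Let $w\ne0$, $B$ and $L\ge1$ be arbitrary, and put $\mu=\|w\|_1/\Psi(L)$. With probability at least $\kappa$, both of the following hold:*

1. *$S+T\ge(1-\gamma)\mu$;*
2. *$S+T/L\ge(1-\gamma)\mu$ or $\|V\|\ge\kappa\mu$.*

*Proof.* By Eqs. 3 and 4,

$$Y:=\mathbb ES+\mathbb ET/L=\sum_i\big[w_iq(a_i)+2s_i\varphi(a_i)/L\big]\ge\mu.$$

We will choose a small $\theta>0$ depending only on $\gamma$.

*Case 1: some unit vector $e$ has $\mathbb P(\langle V,e\rangle\ge\theta Y)\ge\theta$.* Translate this event by $e/\theta$. On the translate, convexity gives $S+T\ge Y$, and monotonicity of subgradients gives $\|V\|\ge\theta Y$. By Cauchy–Schwarz applied to the Gaussian density ratio, the translate has measure at least $\theta^2e^{-1/\theta^2}$. This value of $\kappa$ suffices.

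*Case 2: no such vector exists.* Then $\mathbb P(|\langle V,e\rangle|\ge\theta Y)\le2\theta$ for every unit $e$. We show that $S$ and $T$ concentrate. For $A\ge1$, put

$$\lambda=\Big\|\sum_i2\varphi(a_i)s_iu_iu_i^\top\Big\|,\qquad \lambda_A=\Big\|\sum_{a_i\le A}s_iu_iu_i^\top\Big\|\le\frac{\lambda}{2\varphi(A)}.$$

The lower bound on $q$ gives

$$\sum_{a_i\le A}w_ia_i\le2AY,\qquad\sum_{a_i>A}w_i\le2Y,\qquad\sum_{a_i>A}s_i\le2Y/A. \tag{5}$$

Let $e$ be a top unit eigenvector of the matrix defining $\lambda$. In $\langle V,e\rangle=\sum_is_i\langle u_i,e\rangle v_i$, the terms with $a_i>1$ contribute at most $2Y$ in absolute value. The other terms have a sum of variance at most $\lambda_1^2$, by Lemma 2. The absolute value of its mean is at most

$$\sum_{a_i\le1}s_i|\langle u_i,e\rangle|a_i\le\sqrt{2\lambda_1Y}.$$

Hence $(\mathbb E\langle V,e\rangle^2)^{1/2}\le4(\lambda+Y)$. By Eq. 4 and Hölder's inequality,

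$$\lambda=\mathbb E[\langle V,e\rangle\langle g,e\rangle]\le\theta Y+4(6\theta)^{1/4}(\lambda+Y).$$

So $\lambda/Y\to0$ as $\theta\to0$, uniformly in $w,B,L$.

Now split the sums defining $S$ and $T$ at $a_i=A$. Apply Lemma 2 with $t_i=s_i$ to the terms with $a_i\le A$, and the triangle inequality to the rest. With Eq. 5, this gives

$$\mathbb E|S-\mathbb ES|\le\sqrt{2A\lambda_AY}+8\Phi(-A)Y,\qquad \mathbb E|T-\mathbb ET|\le\sqrt{\frac{\lambda_A\mathbb ET}{2\varphi(A)}}+\frac{4Y}A.$$

Choose $A$ large and then $\theta$ small, so that these are at most $\gamma Y/12$ and $\gamma(Y+\mathbb ET)/12$. By Markov's inequality, with probability at least $1/2$,

$$S\ge\mathbb ES-\gamma Y/3,\qquad T\ge(1-\gamma/3)\mathbb ET-\gamma Y/3.$$

Both $S+T$ and $S+T/L$ are then at least $(1-\gamma)Y$. ∎

The last lemma gives up the constant in exchange for high probability.

**Lemma 4.** *For every $\theta\in(0,1)$ there is $K$ such that, for all $w\ne0$ and $B$, with probability at least $1-\theta$,*

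$$(S+K\|V\|)(S+T)\ge\|w\|_1^2/K.$$

*Proof.* Scale so that $\|w\|_1=1$, and put $s=\sum_is_i$. Let $0<t\le1/4$. We use two elementary facts. First, a Gaussian $X$ of any mean satisfies $\mathbb P(|X|<t\sqrt{\mathbb EX^2})\le2t$, as one sees by bounding its density. Second, suppose nonnegative variables $W_i$ satisfy $\mathbb P(W_i<c_i)\le2t$ for constants $c_i\ge0$. Then $\sum W_i\ge\frac12\sum c_i$ with probability at least $1-4t$, by Markov's inequality for $\sum c_i\mathbf 1\{W_i<c_i\}$.

These facts show that, with probability at least $1-4t$,

$$S+T\ge t(1+s)/4. \tag{6}$$

Let $M=\sum_is_iu_iu_i^\top$. Let $\Pi$ project onto its top $j$ eigenvectors, with $\Pi=I$ if the dimension is at most $j$. Put $\Pi^\perp=I-\Pi$ and

$$X_i=w_i+s_i\langle u_i,\Pi g\rangle,\qquad Z_i=s_i\langle u_i,\Pi^\perp g\rangle,\qquad \Delta=\sum_i(|X_i+Z_i|-|Z_i|).$$

Since $|Z_i|\ge v_iZ_i$,

$$\Delta\le\sum_iv_iX_i\le S+\|V\|\,\|\Pi g\|. \tag{7}$$

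Write $\alpha_i=s_i\|\Pi u_i\|$, $\beta_i=s_i\|\Pi^\perp u_i\|$ and $e_i=(w_i^2+\alpha_i^2)^{1/2}$. Set $\Omega=\sum_ie_i^2/(e_i+s_i)$. Using $e_i\ge w_i$ with Cauchy–Schwarz, and then using $e_i\ge\alpha_i$, we obtain

$$\Omega\ge\frac1{1+s},\qquad \Omega\ge\tfrac12\operatorname{tr}(M\Pi)\ge\tfrac j2\|\Pi^\perp M\Pi^\perp\|. \tag{8}$$

Condition on $\Pi g$. By the symmetry of $Z_i$, term $i$ of $\Delta$ has conditional mean

$$\mathbb E\big[(|X_i|-|Z_i|)_+\mid\Pi g\big]\ge\frac{|X_i|}2\,q\Big(\frac{|X_i|}{2s_i}\Big)\ge\frac{X_i^2}{8(|X_i|+s_i)}.$$

Since $\mathbb EX_i^2=e_i^2$, the two facts give $\mathbb E[\Delta\mid\Pi g]\ge t^2\Omega/16$ with probability at least $1-4t$.

Term $i$ is bounded by $|X_i|$ and is 2-Lipschitz in $Z_i$, so its conditional variance is at most $\min(X_i^2,4\beta_i^2)$. Apply Lemma 2 in the range of $\Pi^\perp$ to the terms with $\beta_i>0$, with weights $\beta_i^2/s_i$. This gives

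$$\mathbb E\operatorname{Var}(\Delta\mid\Pi g)\le\|\Pi^\perp M\Pi^\perp\|\sum_{\beta_i>0}s_i\min(e_i^2/\beta_i^2,4).$$

Each summand is at most $24e_i^2/(e_i+s_i)$. Indeed, if $e_i\ge s_i/2$ we use the bound $4s_i$, and otherwise we use $\beta_i^2\ge3s_i^2/4$. By Eq. 8, the right side is at most $48\Omega^2/j$.

Chebyshev's inequality now gives $\Delta\ge t^2/(32(1+s))$ outside an event of probability $4t+O(1/(jt^4))$. Choose $t$ small, then $j$ large, and then $K\ge128/t^3$ so large that $\mathbb P(\|\Pi g\|>K)\le j/K^2$ is small. Eqs. 6 and 7 complete the proof. ∎

### B. Proof of Theorem 1

Assume $R>0$, since otherwise there is nothing to prove. Then $\mathrm{err}(0)\le\eta$, and therefore

$$\|b_c\|\le m_c/z\quad\text{for all }c. \tag{9}$$

Name the competitors so that $\rho=m_1/\|w_1\|_1$. Write $\bar g=g/\sqrt k$. Apply Section A to $(w_c,B_c/\sqrt k)$ to define $v_c,S_c,T_c,V_c$, and put $\sigma_c=\|B_c^\top v_c\|\ge\|V_c\|$.

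The largest sampled gap of competitor $c$ is

$$-m_c+\langle b_c,\bar g\rangle+\epsilon(S_c+T_c).$$

The attack *selects* a competitor that maximizes this value. Almost surely, $\delta_\epsilon$ equals $\epsilon v_c$ on every coordinate that affects the selected gap $h_c$. Given $g$, this gap under the fresh seed has law

$$\mathcal N\big(\epsilon S_c-m_c,\ \|b_c+\epsilon B_c^\top v_c\|^2\big). \tag{10}$$

**A good event.** Fix $\gamma\in(0,1/5)$, and put $z'=(1-\gamma)z$ and $L=(1+2\gamma)\Lambda$. Take $\kappa$ from Lemma 3. By Lemma 1 and Gaussian tail bounds, there are $K=K(C,\gamma)$ and an event $\mathcal E$ of probability at least $\kappa/2$ on which the conclusion of Lemma 3 holds for competitor 1, and

$$\|g\|\le\sqrt p+K,\qquad S_c\ge-K\sigma_c,\qquad|\langle b_c,\bar g\rangle|\le K\|b_c\|\quad\text{for all }c.$$

We work on $\mathcal E$ and take $z$ large in terms of $C,\gamma$. Then $\|\bar g\|\le(z+K)\Lambda\le z'L$, and $|\langle b_c,\bar g\rangle|\le\gamma m_c$ by Eq. 9.

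**Safe competitors.** Call $c$ *safe at* $\epsilon$ if

$$\epsilon S_c+z'\|b_c+\epsilon B_c^\top v_c\|\le m_c.$$

If the selected competitor is not safe, Eq. 10 gives conditional error at least $\Phi(-z')$.

Suppose $c$ is safe. The triangle inequality and Eq. 9 give $\epsilon(z'-K)\sigma_c\le2m_c$. For large $z$, this implies

$$\epsilon\sigma_c<\kappa m_c,\qquad \epsilon S_c\ge-\gamma m_c. \tag{11}$$

Cauchy–Schwarz gives

$$\langle b_c,\bar g\rangle+\epsilon T_c\le\|\bar g\|\,\|b_c+\epsilon B_c^\top v_c\|\le L(m_c-\epsilon S_c).$$

Consequently,

$$\epsilon(S_c+T_c/L)\le(1+\gamma)m_c,\qquad\epsilon(S_c+T_c)\le(1+2\gamma)Lm_c. \tag{12}$$

The second inequality follows from the first and Eq. 11, because $S_c+T_c=L(S_c+T_c/L)-(L-1)S_c$.

**Counting radii.** Consider the $C-1$ radii

$$\epsilon_j=(1+3\gamma)\Psi(L)\rho\,\big((1+4\gamma)L\big)^j,\qquad j=0,\dots,C-2.$$

We have $(1+3\gamma)(1-\gamma)>1+\gamma$. Part 1 of Lemma 3 therefore shows that competitor 1 has a positive largest sampled gap at every $\epsilon_j$. Part 2, with Eqs. 11 and 12, shows that it is safe at none of them.

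The selected competitor also has a positive sampled gap. So if $c$ is selected and safe at $\epsilon_j$, then

$$(1-\gamma)m_c\le\epsilon_j(S_c+T_c)\le(1+2\gamma)Lm_c.$$

Since $(1+2\gamma)/(1-\gamma)<1+4\gamma$, this holds for at most one $j$. There are only $C-2$ competitors besides competitor 1. Hence, for every $g\in\mathcal E$, an unsafe competitor is selected at some $\epsilon_j$. It follows that

$$\sum_j\mathrm{err}(\epsilon_j)\ge\frac\kappa2\Phi(-z')>(C-1)\eta$$

for large $z$, because $\Phi(-(1-\gamma)z)/\Phi(-z)\to\infty$. Thus

$$R\le\epsilon_{C-2}\le(1+4\gamma)^{2C-2}\Psi(\Lambda)\Lambda^{C-2}\rho.$$

Taking a smaller $\gamma$ gives the theorem. ∎

### C. Proof of Theorem 2

Use the notation of Section B without the index $c$. We may again assume Eq. 9. Put $P=1+p/k$ and $U=\max(S,\sigma)$, and fix $0<\theta<\min(z,1)$.

With probability at least $1-2\theta$, Lemma 4 holds and $\|\bar g\|\le\sqrt{P/\theta}$. Since $T\le\|\bar g\|\sigma$, on this event

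$$(1+K)\big(1+\sqrt{P/\theta}\big)U^2\ge\|w\|_1^2/K.$$

So there is $A_\theta$ such that $\epsilon=A_\theta P^{1/4}\rho$ satisfies $\epsilon U\ge m/\theta$ on this event.

Put $\xi=\max(-S/\sigma,0)$. When $\sigma=0$ we have $S\ge0$, and we set $\xi=0$. If $U=S$, Eq. 10 gives conditional error at least $1/2$. If $U=\sigma$, Eq. 9 gives $\|b+\epsilon B^\top v\|\ge(1-\theta/z)\epsilon\sigma$, while $\epsilon S-m\ge-(\xi+\theta)\epsilon\sigma$. In both cases the conditional error is at least

$$\Phi\Big(-\frac{\xi+\theta}{1-\theta/z}\Big).$$

As $\theta\to0$, this tends to $\Phi(-\xi)$ uniformly over $\xi\ge0$. By Lemma 1, $\xi$ is stochastically dominated by the positive part of a standard normal variable. Hence

$$\mathbb E\Phi(-\xi)\ge\frac14+\int_0^\infty\Phi(-t)\varphi(t)\,dt=\frac38.$$

Choosing $\theta$ small in terms of $\eta$ gives $\mathrm{err}(\epsilon)>\eta$. ∎

### D. Proof of Theorem 3

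The images are $-\rho\mathbf 1$ with label 0 and $\rho\mathbf 1$ with label 1. If $\Lambda<1+\gamma$, it suffices to ignore the random filters and threshold the mean pixel value. Indeed, this gives $R=\rho$, and $\Psi(\Lambda)\le\Lambda$. So assume $\Lambda\ge1+\gamma$, and put $a=(\Lambda-1)^{-1/2}\le\gamma^{-1/2}$.

**The network.** Let $\chi_0\equiv1,\chi_1,\dots,\chi_{C-1}$ be distinct rows of a Sylvester Hadamard matrix of order $H<2C$. Let $J=K_1N_r$, where $K_1=K_1(r,d,\gamma)$ is a large integer. Choose $JH$ disjoint $r\times r$ tiles, indexed by $(i,e)\in[J]\times[H]$. They fit in an image with $n^2\le KCN_r$.

Index the $Q=r^2d$ entries of a tile by $t$. Let $g_t\in\mathbb R^{N_r}$ collect the seed coordinates at entry $t$ of the random filters. Write $\operatorname{avg}$ for the average over $(i,t)$. For vectors $u_1,\dots,u_J\in\mathbb R^{N_r}$ chosen below, define

$$x^{(c)}_{it}=\frac1H\sum_e\chi_c(e)x_{iet},\qquad G_0(x)=\operatorname{avg}x^{(0)}_{it},\qquad G_c(x;g)=\sqrt k\,\operatorname{avg}\langle u_i,g_t\rangle x^{(c)}_{it}\quad(c\ge1).$$

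For $c\ge1$, $G_c$ is a fixed linear combination of the outputs of the random filters on the tiles. One trained filter with all entries equal supplies $G_0$. The logits are

$$f_0=0,\qquad f_1=G_0+G_1/a,\qquad f_c=M_c(G_c-\tau_c)\quad(2\le c\le C-1).$$

We call the classes $c\ge2$ *decoys*. Their scales $M_c>0$ are chosen below, and their thresholds are defined by

$$\epsilon_1=\frac{\Psi(\Lambda)\rho}{(1+\gamma)^2},\qquad \tau_c=2\varphi(0)(1-2\gamma)\epsilon_{c-1},\qquad \epsilon_c=\frac{1-2\gamma}{(1+\gamma)^2}\Lambda\epsilon_{c-1}.$$

Every $G_c$ with $c\ge1$ vanishes on constant images. So the clean error is zero, and the deterministic radius is $\rho$. We will show that $\mathrm{err}(\epsilon)\le\eta$ for $0<\epsilon<\epsilon_{C-1}$. This proves the theorem, since $(1-2\gamma)/(1+\gamma)^2\ge1-4\gamma$.

**Choosing the vectors.** Write the attack seed as $\bar g=g/\sqrt k$, and put $X_{it}=\langle u_i,g_t\rangle$. Define

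$$\hat S=\operatorname{avg}\mathbf 1\{|X_{it}|<a\},\qquad \hat T=\operatorname{avg}|X_{it}|,\qquad \nu(b)^2=\sum_t\Big\|\frac1{JQ}\sum_iu_i\operatorname{sign}(X_{it})\mathbf 1\{|X_{it}|>b\}\Big\|^2.$$

We claim that there are nonzero $u_i$ such that, with probability at least $1-\gamma\eta/8$ over $g$,

$$\hat S\le(1+\gamma)q(a),\qquad\Big|\frac{\hat T}{2\varphi(0)}-1\Big|\le\gamma,\qquad \nu(b)\le(1+\gamma)\frac{2\varphi(b)}{\sqrt p}\quad\text{for }b\in\{0,a\}. \tag{13}$$

Draw the $u_i$ independently from $\mathcal N(0,I/N_r)$. Below, $c_0>0$ depends only on $\gamma$. Outside an event of probability $2Qe^{-c_0N_r}$, every $\omega_t=\|g_t\|/\sqrt{N_r}$ is so close to 1 that $\omega_t$, $q(a/\omega_t)/q(a)$ and $\varphi(a/\omega_t)/\varphi(a)$ lie within $\gamma/3$ of 1. This uses the concavity of $q$ and the bound $a\le\gamma^{-1/2}$.

Condition on such a $g$ and fix $t$. Decompose $\sqrt{N_r}u_i=\zeta_ig_t/\|g_t\|+u_i^\perp$ into independent Gaussian parts, so that $X_{it}=\omega_t\zeta_i$. The variables

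$$\mathbf 1\{\omega_t|\zeta_i|<a\},\qquad|\zeta_i|,\qquad|\zeta_i|\mathbf 1\{\omega_t|\zeta_i|>a\}$$

are uniformly sub-Gaussian. Their means are $q(a/\omega_t)$, $2\varphi(0)$ and $2\varphi(a/\omega_t)$, each at least $c_0/\sqrt\Lambda$. So their averages over $i$ have relative error at most $\gamma/6$, except with probability $6e^{-c_0J/\Lambda}$.

It remains to control the part of $\nu(b)$ orthogonal to $g_t$. Given the $\zeta_i$, the vector $J^{-1}\sum_iu_i^\perp\operatorname{sign}(\zeta_i)\mathbf 1\{|X_{it}|>b\}$ is centered Gaussian with covariance at most $I/J$. Its norm is at most $2/\sqrt{K_1}$, except with probability $e^{-N_r/2}$. For large $K_1$ this is below $\gamma\varphi(a)/2$.

These estimates, for all $t$, imply Eq. 13. Moreover, $J/\Lambda\ge J/\Lambda^2\ge K_1z^2/Q$, and $z^2$ is at least an absolute constant times $\log(1/\eta)$. Taking $K_1$ and then $K$ large makes the total failure probability at most $\gamma\eta/8$. Fubini's theorem gives the claim.

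Fix these vectors. For a small enough $\beta>0$, with probability at least $1-\gamma\eta/4$, Eq. 13 holds and all the $|X_{it}|$ exceed $\beta$ and differ from $a$. Call such a $g$ *good*.

**Which class is selected.** For good $g$ and $\epsilon<\epsilon_{C-1}$, the sampled $G_c$ are uniformly bounded on the attack ball. The sampled gaps of classes $0,\dots,c$ are therefore bounded independently of $M_{c+1}$. If $\epsilon\ge\epsilon_c$, the perturbation $\delta_{iet}=\epsilon\chi_{c+1}(e)\operatorname{sign}(X_{it})$ gives decoy $c+1$ a sampled gap of at least

$$M_{c+1}(\epsilon\hat T-\tau_{c+1})-\rho\ge2\varphi(0)\gamma\epsilon_cM_{c+1}-\rho.$$

Choose $M_2,M_3,\dots$ successively so that this exceeds all the earlier gaps, and also $M_c>1/a+1/\beta$. Then decoy $c$ can be selected only when $\epsilon<\epsilon_c$. The competitor in $\{0,1\}$ can be selected only when $\epsilon<\epsilon_1$.

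**The competitor in $\{0,1\}$ is selected.** Take label 0; the other label is symmetric. The sampled gradient of $f_1$ is a positive multiple of $1+\chi_1(e)X_{it}/a$. So on the tiles the attack is

$$\delta_{iet}=\epsilon\mathbf 1\{|X_{it}|<a\}+\epsilon\chi_1(e)\operatorname{sign}(X_{it})\mathbf 1\{|X_{it}|>a\}.$$

By orthogonality, all decoy logits stay negative under every seed. The fresh gap is Gaussian with mean $\epsilon\hat S-\rho$ and standard deviation $\epsilon\sqrt k\,\nu(a)/a$. By Eq. 13 and $z\sqrt{k/p}=1/\Lambda$,

$$\epsilon\hat S+(1+\gamma)z\,\frac{\epsilon\sqrt k\,\nu(a)}a\le(1+\gamma)^2\epsilon\Big[q(a)+\frac{2\varphi(a)}{a\Lambda}\Big]=\frac{(1+\gamma)^2\epsilon}{\Psi(\Lambda)}<\rho.$$

The conditional error is at most $\Phi(-(1+\gamma)z)$.

**A decoy $c$ is selected.** Since $M_c>1/a+1/\beta$, the attack on the tiles is $\delta_{iet}=\epsilon\chi_c(e)\operatorname{sign}(X_{it})$ for either label. By orthogonality, every other logit keeps its clean value under every seed. An error therefore requires $G_c\ge\tau_c$. Under the fresh seed, $G_c$ is centered Gaussian with standard deviation $\epsilon\sqrt k\,\nu(0)$. Since $\epsilon<\epsilon_c$,

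$$(1+\gamma)z\,\epsilon\sqrt k\,\nu(0)\le2\varphi(0)(1+\gamma)^2\epsilon/\Lambda<\tau_c.$$

The conditional error is again at most $\Phi(-(1+\gamma)z)$.

Finally, $z^2>0.45$ for $\eta\le1/4$, so

$$\Phi(-(1+\gamma)z)\le e^{-\gamma z^2}\eta\le(1-\gamma/4)\eta.$$

Adding the probability that $g$ is not good gives $\mathrm{err}(\epsilon)\le\eta$. ∎

### E. Proof of Theorem 4

Write $h_c(\delta;g)=t_c(\delta)+\langle b_c(\delta),g\rangle$. By continuity, there are $c_*$ and $\delta_*$ with $\|\delta_*\|_\infty=\rho$ and $t_{c_*}(\delta_*)\ge0$. The event $\langle b_{c_*}(\delta_*),\bar g\rangle\ge0$ has probability at least $1/2$ and is independent of $\|\bar g\|$.

On this event, for $\epsilon\ge\rho$, the pair $(c,\delta)$ selected by Eq. 2 has a nonnegative sampled gap. Hence $t_c(\delta)\ge-\|b_c(\delta)\|\,\|\bar g\|$, and a fresh seed errs with probability at least $\Phi(-\|\bar g\|)$. The function $u\mapsto\Phi(-u)$ is convex and decreasing on $[0,\infty)$, and $\mathbb E\|\bar g\|\le\sqrt{p/k}$. Jensen's inequality gives

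$$\mathrm{err}(\epsilon)\ge\tfrac12\,\mathbb E\Phi(-\|\bar g\|)\ge\tfrac12\Phi\big(-\sqrt{p/k}\big).$$

The right side exceeds $\eta$ when $k>p/z_{2\eta}^2$. ∎
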